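\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,dsfont}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gap}{\mathrm{Gap}}
\allowdisplaybreaks[2]

\begin{document}

\title{Track-and-Adapt Stochastic Dual Gradients:\\ Minimax Cost-Delay Tradeoffs under Drift\\ and Quadratic Dual Growth}
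\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When network states are i.i.d.\ and the dual function has quadratic growth, learning the Lagrange multipliers lowers the queue length needed for an $\cO(\mu)$-optimal cost from $\cO(1/\mu)$ to $\cO(\log^2(\mu)/\sqrt{\mu})$. This paper determines how much of that gain survives when the state distribution drifts. It assumes bounded workloads, costs and multipliers, together with Slater's condition and quadratic dual growth uniformly in time. A track-and-adapt stochastic dual gradient (TA-SDG) method is developed. It takes one gradient per slot and needs bounds on three problem constants, but no knowledge of the distributions or of their drift. Its mean queue length is $\cO(1/\sqrt{\mu})$. Over any horizon of at least $\mu^{-3/2}$ slots, its average cost exceeds the average per-slot optimum by $\cO(\min\{\sqrt{\mu},\,\mu+\nu^{2/3}\})$, where $\nu$ is the mean movement of the optimal multiplier per slot. A lower bound for a single link shows that no causal policy improves this order in the worst case. The minimax delay at cost gap $\mu$ therefore has a phase transition: it jumps from $\Theta(1/\sqrt{\mu})$ to $\Theta(1/\mu)$ as $\nu$ crosses the scale $\mu^{3/2}$.
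\end{abstract}

\section{Introduction}

Cloud, transportation and power networks allocate resources in response to random demands and prices. The statistics of these quantities are seldom known, and they seldom stay fixed. Buffers let an operator smooth out the randomness, which saves cost but adds delay. A useful allocation scheme should balance the two efficiently, use only local computations, and keep doing so while its environment changes.

The standard tool is the stochastic dual gradient (SDG) or drift-plus-penalty method, which grew out of backpressure \cite{tassiulas1992,neely2010}. It attains cost gap $\cO(\mu)$ with queue length $\cO(1/\mu)$, a tradeoff written $[\mu,1/\mu]$. For strictly convex costs, Berry and Gallager \cite{berry2002} showed on a fading link that delay $\Omega(1/\sqrt{\mu})$ is necessary, and Neely \cite{neely2007} came within a logarithmic factor of this bound in multi-user downlinks. Qu and Varma \cite{qu2026} recently obtained the exact order $1/\sqrt{\mu}$ for a single queue with a known, time-invariant model. In general networks, delay can be reduced by supplying the optimal multiplier separately from the queues \cite{huang2011}, and that multiplier can be learned from data \cite{huang2014}. The starting point of this paper is the learn-and-adapt (LA-)SDG method of Chen, Ling and Giannakis \cite{chen2017}. Using two gradients per slot, it attains $[\mu,\log^2(\mu)/\sqrt{\mu}]$ asymptotically, for i.i.d.\ states and a dual function with quadratic growth. Robustness to non-stationarity is left there for future work.

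Less is known when the statistics vary. The closest work is by Huang, Chen and Liu \cite{huang2017}, who combine dual learning with prediction and change detection. They treat finitely many states, polyhedral dual functions and piecewise constant distributions, and they allow packets to be dropped. Mirror backpressure \cite{kanoria2019} handles slowly varying demand in closed networks, with a loss bound that contains a term inversely proportional to the number of circulating units. Dynamic regret under long-term constraints is studied in \cite{chen2017oco}. In problems without queues, variation budgets are a standard measure of drift \cite{besbes2015}, and a noisy sequence with total variation $V$ can be forecast over $T$ slots with squared error of order $T^{1/3}V^{2/3}$, up to logarithms \cite{baby2019}. These results leave the following question open: \textit{How fast may the statistics change before learning stops reducing delay?}

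This paper answers the question up to constant factors. Workloads, costs and multipliers are assumed bounded, and Slater's condition and quadratic dual growth are assumed to hold uniformly in time. The states need not be independent or identically distributed. With $\nu$ denoting the mean movement of the optimal multiplier per slot, the contributions are as follows.
\begin{enumerate}
\item[c1)] A track-and-adapt (TA-)SDG method is introduced that learns the multipliers from the queues themselves. It takes one gradient per slot, is distributed when costs are separable, and drops no workload. It needs bounds on the workloads, the multipliers and the growth constant, but not on $\nu$.
\item[c2)] TA-SDG has mean queue length $\cO(1/\sqrt{\mu})$ for every $\nu$. Over every horizon $T\geq\mu^{-3/2}$, its cost gap relative to the per-slot optima is $\cO(\min\{\sqrt{\mu},\mu+\nu^{2/3}\})$. Thus the tradeoff of \cite{chen2017}, with its factor $\log^2(\mu)$ removed, holds in finite time for all $\nu=\cO(\mu^{3/2})$. In contrast, LA-SDG can lose its advantage over SDG at any $\nu>0$.
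\item[c3)] A matching worst-case lower bound is proved for all causal policies, using a single link with quadratic cost. Once $\nu$ exceeds a constant multiple of $\mu^{3/2}$, no policy improves on the order of the tradeoff $[\mu,1/\mu]$ of plain SDG.
\end{enumerate}

\emph{Notation}. Bold letters are vectors or matrices, and superscripts index nodes. The Euclidean norm is $\|\cdot\|$. Vector inequalities and $[a]^+:=\max\{a,0\}$ act on each entry, and $\Pi$ is the projection onto $[0,1]$.

\section{Network Resource Allocation under Drift}

This section takes the network model of \cite{chen2017} and removes its i.i.d.\ hypothesis. It then describes the example used for the negative results.

\subsection{A resource allocation model with changing statistics}

A directed network has $I$ nodes and node-incidence matrix $\bA$. In slot $t$, the controller observes a state $\bs_t:=(\bm{\phi}_t,\bc_t)$ consisting of cost parameters $\bm{\phi}_t$ and arrivals $\bc_t\in\mathbb{R}_+^I$. It then picks link flows $\bx_t$ in the box $\cX:=\{\bx:\mathbf{0}\leq\bx\leq\bar{\bx}\}$ and pays $\Psi_t(\bx_t):=\Psi(\bx_t;\bm{\phi}_t)$. The cost is continuous in $\bx$ and measurable in $\bm{\phi}$, and all minimizers below are selected measurably. Starting from $\bq_1=\mathbf{0}$, the queues evolve as
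\begin{equation}\label{eq.queue}
\bq_{t+1}=[\bq_t+\bg_t]^+,\qquad \bg_t:=\bA\bx_t+\bc_t.
\end{equation}
A policy is \emph{causal} if $\bx_t$ depends only on $\bs_1,\ldots,\bs_t$ and on an independent random seed.

Let $\mathbb{P}_t$ be the conditional law of $\bs_t$ given $\bs_1,\ldots,\bs_{t-1}$, and let $\E_t$ be the corresponding expectation. The controller does not know $\mathbb{P}_t$. The \emph{per-slot optimum} is the value of the ensemble program under this law, namely
\begin{equation}\label{eq.ensemble}
\begin{aligned}
\Psi_t^*:=\inf_{\bm{\chi}(\cdot)\in\cX}\ &\E_t[\Psi_t(\bm{\chi}(\bs_t))]\\
\text{s.t.}\ \ &\E_t[\bA\bm{\chi}(\bs_t)+\bc_t]\leq\mathbf{0}.
\end{aligned}
\end{equation}
Cost and delay over $T$ slots are measured by
\begin{subequations}
\begin{align}
\Gap_T&:=\frac1T\sum_{t=1}^T\E[\Psi_t(\bx_t)-\Psi_t^*]\\
\bar Q_T&:=\frac1T\sum_{t=1}^T\E\|\bq_t\|_1.
\end{align}
\end{subequations}
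For i.i.d.\ states, $\Psi_t^*$ is a constant that does not exceed the optimal long-run cost $\Psi^*$ among stabilizing policies \cite[Sec.~III-A]{chen2017}. A bound on $\Gap_T$ then also bounds the optimality gap studied in \cite{chen2017}.

\subsection{Motivating setup}\label{sec.link}

Consider one data center whose demand level changes over time. Here $I=1$, $\cX=[0,1]$, and
\begin{equation}\label{eq.link}
\Psi_t(x)=x^2/2,\qquad q_{t+1}=[q_t+c_t-x_t]^+.
\end{equation}
The arrivals $c_t$ are independent Bernoulli variables with unknown deterministic means $\rho_t\in[1/4,1/2]$. Jensen's inequality gives $\Psi_t^*=\rho_t^2/2$. For $\nu\geq0$, let $\cC(\nu)$ be the set of such sequences $\{\rho_t\}$ that satisfy
\begin{equation}
\sum_{t=1}^{T-1}|\rho_{t+1}-\rho_t|\leq\nu T,\quad\forall T.
\end{equation}

\section{Online Network Management via SDG and LA-SDG}

This section defines drift in the dual domain and examines its effect on the two existing methods.

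\subsection{Lagrange dual and drift rate}

The instantaneous Lagrangian and the dual functions of \eqref{eq.ensemble} are
\begin{subequations}
\begin{align}
\mathcal{L}_t(\bx,\bl)&:=\Psi_t(\bx)+\bl^\top(\bA\bx+\bc_t)\\
\cD_t(\bl)&:=\min_{\bx\in\cX}\mathcal{L}_t(\bx,\bl),\quad
\bar{\cD}_t(\bl):=\E_t[\cD_t(\bl)].
\end{align}
\end{subequations}
The function $\bar{\cD}_t$ is concave, and weak duality gives $\bar{\cD}_t(\bl)\leq\Psi_t^*$ for $\bl\geq\mathbf{0}$. Let $\bl_t^*$ be its maximizer over $\bl\geq\mathbf{0}$, which is unique under the assumptions of Section~\ref{sec.perf}. The \emph{drift rate} is
\begin{equation}\label{eq.nu}
\nu_T:=\frac1T\sum_{t=1}^{T-1}\E\|\bl_{t+1}^*-\bl_t^*\|_1.
\end{equation}
It covers both gradual and abrupt changes, and it ignores changes of distribution that leave the multiplier in place. For the link \eqref{eq.link}, $\bar{\cD}_t(\lambda)=\rho_t\lambda-\lambda^2/2$ on $[0,1]$. Hence $\lambda_t^*=\rho_t$, and $\nu_T\leq\nu$ on $\cC(\nu)$.

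\subsection{Revisiting SDG and LA-SDG}

Each method considered here forms an effective multiplier $\bgam_t$ from past observations and allocates
\begin{equation}\label{eq.alloc}
\bx_t\in\arg\min_{\bx\in\cX}\mathcal{L}_t(\bx,\bgam_t).
\end{equation}
Its cost therefore splits as
\begin{equation}\label{eq.split}
\Psi_t(\bx_t)=\cD_t(\bgam_t)-\bgam_t^\top\bg_t.
\end{equation}
SDG takes $\bgam_t=\mu\bq_t$. Squaring \eqref{eq.queue} gives $-\sum_t\bgam_t^\top\bg_t\leq(\mu/2)\sum_t\|\bg_t\|^2$, so weak duality yields $\Gap_T=\cO(\mu)$ for bounded workloads. Slater's condition gives $\bar Q_T=\cO(1/\mu)$ \cite{neely2010}. Neither argument is affected by drift.

LA-SDG takes $\bgam_t=\hat{\bl}_t+\mu\bq_t-\bm{\theta}$. Here $\bm{\theta}$ is a fixed bias, and $\hat{\bl}_t$ follows a separate projected stochastic gradient recursion with vanishing stepsizes. In the long run, any movement of $\bl_t^*$ must then be absorbed by $\mu\bq_t$. This has the following consequence.

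\begin{proposition}\label{prop.la}
Run LA-SDG on the link \eqref{eq.link} with any $\mu\in(0,1)$, any bias, and any deterministic learning stepsizes that tend to zero. For every $\nu>0$, there is a sequence in $\cC(\nu)$ on which
\[
\limsup_{T\to\infty}\bar Q_T\geq\frac{1}{128\mu}\quad\text{or}\quad
\limsup_{T\to\infty}\Gap_T\geq\frac1{50}.
\]
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\section{Track-and-Adapt SDG}

This section develops a method whose learning speed responds to the size of the error that the queues reveal.

\subsection{TA-SDG as a closed-loop learning scheme}

The method uses three constants from Assumptions \ref{as.bound} and \ref{as.qg} below: a workload bound $M$, a multiplier bound $\Lambda$, and a growth constant $\epsilon$. Measuring workload in units of $M$ and cost in units of $\Lambda M$ turns them into $1$, $1$ and $\epsilon\Lambda/M$. A growth constant can always be decreased, so from now on
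\begin{equation}\label{eq.units}
M=\Lambda=1,\qquad 0<\epsilon\leq1.
\end{equation}
Given the control parameter $\mu\in(0,1)$, set
\begin{equation}\label{eq.param}
\begin{aligned}
\delta&:=\epsilon/100, & N&:=\lceil\mu^{-3/2}\rceil,\\
b(m)&:=\frac{\pi}{\delta\sqrt m}, & B&:=2+b(\mu).
\end{aligned}
\end{equation}
For a center $\lambda\in[0,1]$ and a gain $m\geq\mu$, define the \emph{price curve}
\begin{equation}\label{eq.curve}
P(q;\lambda,m):=\Pi\Big(\lambda-\sqrt m\,\cot\big(\delta\sqrt m\,(q-1)\big)\Big)
\end{equation}
for $1<q<1+b(m)$. Extend it continuously by $P=0$ for $q\leq1$ and $P=1$ for $q\geq1+b(m)$. In the middle of its range the curve passes through $\lambda$ with the small slope $\delta m$. It steepens toward both ends, so it spans all prices in $[0,1]$ within a queue range of length $\cO(1/\sqrt\mu)$.

\begin{algorithm}[t]
\caption{TA-SDG for Stochastic Network Optimization}\label{alg}
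\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bq_1=\hat{\bl}_1=\mathbf{0}$, and parameters \eqref{eq.param}.
\For{$t=1,2,\ldots$}
\State If $t\equiv1\pmod N$, reset $m_t^i=\mu$ for all $i$.
\State \textbf{Pricing:} each node forms $\gamma_t^i$ via \eqref{eq.price}.
\State \textbf{Resource allocation:} observe $\bs_t$ and solve \eqref{eq.alloc}.
\State Update the queues via \eqref{eq.queue}.
\State \textbf{Tracking:} each node updates $\hat\lambda^i$ and $m^i$ via \eqref{eq.learn}.
\EndFor
\end{algorithmic}
\end{algorithm}

TA-SDG is listed as Algorithm~\ref{alg}. Time is cut into frames of $N$ slots. Each node keeps a multiplier estimate $\hat\lambda_t$ and a gain $m_t$, where the node index is omitted. The gain is reset to $\mu$ when a frame begins. The node is in \emph{tracking mode} if $m_t<\sqrt\mu$, and in \emph{SDG mode} otherwise. It computes a base price $p_t$, a correction $w_t$, and its effective multiplier as
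\begin{subequations}\label{eq.price}
\begin{align}
\text{tracking:}\quad&p_t=P(q_t;\hat\lambda_t,m_t),\quad w_t=p_t-\hat\lambda_t\\
\text{SDG:}\quad&p_t=\min\{q_t/B,1\},\quad w_t=0\\
\text{both:}\quad&\gamma_t=p_t+[q_t/B-1]^+.
\end{align}
\end{subequations}
After the allocation, it updates
\begin{subequations}\label{eq.learn}
\begin{align}
\hat\lambda_{t+1}&=\hat\lambda_t+\eta_t\,w_t|w_t|,\qquad\eta_t:=\delta/b(m_t)\label{eq.learn1}\\
m_{t+1}&=m_t+w_t^2/N.\label{eq.learn2}
\end{align}
\end{subequations}

The correction $w_t$ records how far the queue has pushed the price away from the estimate. Because \eqref{eq.learn1} is quadratic in $w_t$, small fluctuations barely move the estimate, whereas a large error is removed quickly. Persistent corrections raise the gain through \eqref{eq.learn2}, which narrows the curve and speeds up learning. If the gain reaches $\sqrt\mu$, the node uses the SDG price $q_t/B$ for the rest of the frame.

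In tracking mode $\eta_t\leq1/2$, so $\hat\lambda_{t+1}$ lies between $\hat\lambda_t$ and $p_t$. Thus $\hat\lambda_t\in[0,1]$ and $|w_t|\leq1$ for all $t$. Considering $q_t\leq B$ and $q_t>B$ separately also gives
\begin{equation}\label{eq.facts}
\gamma_t\geq0,\quad p_t=\min\{\gamma_t,1\},\quad|\gamma_t-q_t/B|\leq1.
\end{equation}

\begin{remark}
Several ingredients have precedents. Adding a queue term to a learned multiplier is the idea of \cite{huang2014,chen2017}. A nonlinear price curve, with its integral as Lyapunov function, is used in \cite{kanoria2019}. A control that steepens smoothly near both ends of a buffer is what removes the logarithm in \cite{qu2026}. Integrating a backlog signal into a price is familiar from active queue management \cite{rem2001}, and \eqref{eq.learn2} resembles adaptive stepsize rules \cite{duchi2011}. The step specific to this paper is to match the quadratic update \eqref{eq.learn1} to the slope of \eqref{eq.curve}, so that the single quantity $w_t^2$ controls the costs of both queueing and learning.
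\end{remark}

\subsection{Complexity and distributed implementation of TA-SDG}

Suppose that $\Psi_t(\bx)=\sum_i\Psi_t^i(\bx^i)$, where $\bx^i$ collects the flows $x^{ij}$ leaving node $i$. Then \eqref{eq.alloc} separates, and node $i$ minimizes
\[
\Psi_t^i(\bx^i)+\sum\nolimits_j(\gamma_t^j-\gamma_t^i)\,x^{ij}
\]
over its own box, with price zero at the head of any link that leaves the network. Steps \eqref{eq.price} and \eqref{eq.learn} are scalar and local. TA-SDG therefore solves the same subproblems and exchanges the same messages as SDG. Each node stores two more scalars and a frame counter. The second Lagrangian minimization of LA-SDG is not needed.

\section{Optimality and Stability of TA-SDG}\label{sec.perf}

The analysis uses three assumptions. Each must hold almost surely for every $t$, with deterministic constants that do not depend on $t$.

\begin{assumption}\label{as.bound}
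For all $\bx\in\cX$, $\|\bA\bx+\bc_t\|_\infty\leq M$. Moreover, $\E_t[\max_{\bx\in\cX}|\Psi_t(\bx)|]\leq G$.
\end{assumption}

\begin{assumption}\label{as.slater}
There is an $\cX$-valued map $\bm{\chi}_t$, which may depend on the past, such that $\E_t[\bA\bm{\chi}_t(\bs_t)+\bc_t]\leq-\zeta\mathbf{1}$, where $\zeta>0$.
\end{assumption}

\begin{assumption}\label{as.qg}
The maximizer $\bl_t^*$ lies in $[0,\Lambda/2]^I$. For all $\bl\geq\mathbf{0}$ with $\|\bl-\bl_t^*\|\leq\Lambda\sqrt I$,
\begin{equation}\label{eq.qg}
\bar{\cD}_t(\bl_t^*)-\bar{\cD}_t(\bl)\geq\frac{\epsilon}{2}\|\bl-\bl_t^*\|^2.
\end{equation}
\end{assumption}

For i.i.d.\ states with integrable costs, these are the boundedness, Slater and quadratic growth properties on which the analysis in \cite{chen2017} rests. Quadratic growth is presented in \cite[Lemma~2]{chen2017} as a consequence of strong convexity and smoothness of the cost. It is assumed explicitly here because it can fail under those conditions. For instance, take one link with $\cX=[0,1]$, $c_t=1/2$, and cost $x^2/2+\phi_tx$, where $\phi_t$ is uniform on $\{0,2\}$. Its dual function is constant on $[1,2]$. Beyond \eqref{eq.qg}, no convexity, smoothness or monotonicity of the cost is used below.

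All statements are in the units \eqref{eq.units}, in which $\zeta\leq1$. The bounds involve the function
\begin{equation}
f_\mu(\nu):=\min\big\{\sqrt\mu,\ \mu+\nu^{2/3}\big\}
\end{equation}
which is concave and nondecreasing in $\nu$, and is at least $\mu$.

The first two results concern one node and hold on every sample path. The first says that the corrections are small whenever the prices stay close to some slowly moving sequence.

\begin{lemma}\label{lem.track}
Fix a node, an initial segment $\{t_0,\ldots,t_1\}$ of a frame, and numbers $v_t\in[0,1/2]$. With $V:=\sum_{t=t_0}^{t_1-1}|v_{t+1}-v_t|$, it holds that
\begin{equation}
\sum_{t=t_0}^{t_1}w_t^2\leq8\sum_{t=t_0}^{t_1}(p_t-v_t)^2+\frac{4N}{\delta^2}f_\mu\Big(\frac VN\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

A potential argument turns this into a bound on the second term of \eqref{eq.split}.

\begin{lemma}\label{lem.path}
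Fix a node and a horizon $T\geq N$, and suppose that $|g_t|\leq1$ for all $t$. For any $v_1,\ldots,v_T\in[0,1/2]$, with $V:=\sum_{t<T}|v_{t+1}-v_t|$, it holds that
\begin{equation}\label{eq.path}
-\sum_{t=1}^T\gamma_tg_t\leq25\delta\sum_{t=1}^T(p_t-v_t)^2+\frac{50T}{\delta}f_\mu\Big(\frac VT\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The squared error in \eqref{eq.path} never has to be estimated. By \eqref{eq.qg}, a price far from $\bl_t^*$ lowers the expectation of the first term of \eqref{eq.split} by enough to cancel it. No convergence of $\hat{\bl}_t$ and no steady state are required, which is why drift can be handled.

Stability follows from \eqref{eq.facts} and does not depend on the drift.

\begin{theorem}\label{thm.queue}
Under Assumptions \ref{as.bound} and \ref{as.slater}, TA-SDG satisfies, for every $T$,
\begin{subequations}
\begin{equation}\label{eq.mean}
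\bar Q_T\leq K:=\frac{(2G+3I)B}{\zeta}=\cO\Big(\frac1{\sqrt\mu}\Big).
\end{equation}
Moreover, for every $t$ and every $y\geq0$,
\begin{equation}\label{eq.tail}
\mathbb{P}\big(\|\bq_t\|>2K+y\big)\leq\frac{21I}{\zeta^2}\,e^{-\zeta y/(4I)}.
\end{equation}
\end{subequations}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The main result bounds the cost.

\begin{theorem}\label{thm.cost}
Under Assumptions \ref{as.bound}--\ref{as.qg}, for every $\mu\in(0,1)$ and every $T\geq\mu^{-3/2}$, TA-SDG satisfies
\begin{subequations}
\begin{equation}\label{eq.main}
\Gap_T\leq\frac{5000\,I}{\epsilon}\min\big\{\sqrt\mu,\ \mu+\nu_T^{2/3}\big\}.
\end{equation}
More generally, let $\bv_1,\ldots,\bv_T$ be any random vectors in $[0,1/2]^I$, and put $V^i:=\sum_{t<T}\E|v_{t+1}^i-v_t^i|$. Then
\begin{equation}\label{eq.oracle}
\Gap_T\leq\frac{5000}{\epsilon}\sum_{i=1}^If_\mu\Big(\frac{V^i}{T}\Big)+\frac{\epsilon}{2T}\sum_{t=1}^T\E\|\bv_t-\bl_t^*\|^2.
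\end{equation}
\end{subequations}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Theorems \ref{thm.queue} and \ref{thm.cost} give the tradeoff $[\mu,1/\sqrt\mu]$ whenever $\nu_T=\cO(\mu^{3/2})$. The i.i.d.\ setting of \cite[Theorems 2 and 3]{chen2017} is the case $\nu_T=0$. Subject to Assumptions \ref{as.bound}--\ref{as.qg}, the same tradeoff holds in each of the following situations, with no retuning.

\emph{Abrupt changes.} The law $\mathbb{P}_t$ changes at most $\cO(\mu^{3/2}T)$ times, at arbitrary instants and by arbitrary amounts.

\emph{Gradual changes.} The total variation distance $d_t$ between $\mathbb{P}_t$ and $\mathbb{P}_{t+1}$ is $\cO(\mu^{3/2})$ on average. Indeed, every instantaneous dual function is $\sqrt I$-Lipschitz. Adding \eqref{eq.qg} for slots $t$ and $t+1$, each evaluated at the other's maximizer, gives $\|\bl_{t+1}^*-\bl_t^*\|\leq2\sqrt I\,d_t/\epsilon$.

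\emph{Diffusive changes.} The multiplier satisfies $\E\|\bl_t^*-\bl_s^*\|^2\leq\mu^2|t-s|$, so $\nu_T$ may be of order $\mu$. Let $\bv_t$ sample $\bl_t^*$ every $\lceil1/\mu\rceil$ slots and hold the value in between. Then $V^i/T\leq\mu^{3/2}$ and $\E\|\bv_t-\bl_t^*\|^2\leq\mu$, so \eqref{eq.oracle} is $\cO(\mu)$.

\begin{remark}
Under drift, a policy may beat the per-slot optima by deferring work to cheaper periods. Short queues limit this gain. Suppose that the states are independent, so $\bl_t^*$ is deterministic. Take any allocations $\bx_t'\in\cX$, even ones that know the future, whose queues $\bq_t'$ start empty and obey $\E[\bq_t']\leq Q\mathbf{1}$ for all $t$. Since $\Psi_t(\bx_t')\geq\cD_t(\bl_t^*)-(\bl_t^*)^\top(\bq_{t+1}'-\bq_t')$, summation by parts gives
\[
\frac1T\sum_{t=1}^T\E\Psi_t(\bx_t')\geq\frac1T\sum_{t=1}^T\bar{\cD}_t(\bl_t^*)-Q\Big(\nu_T+\frac IT\Big).
\]
Appendix E proves Theorem~\ref{thm.cost} with $\bar{\cD}_t(\bl_t^*)$ in place of $\Psi_t^*$. For $\nu_T=\cO(\mu^{3/2})$ and $T\geq\mu^{-3/2}$, TA-SDG is therefore within $\cO(\mu)$ of every such policy with $Q=\cO(1/\sqrt\mu)$.
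\end{remark}

\begin{remark}
Unlike LA-SDG, the method uses a lower bound on $\epsilon$. If the three constants are unknown, one can use the guesses $M=\Lambda=\omega$ and $\epsilon=\omega^{-2}$ in the original units. These are valid for all large $\omega$, because by concavity enlarging the radius in Assumption~\ref{as.qg} by some factor reduces $\epsilon$ by at most that factor. The bounds \eqref{eq.mean} and \eqref{eq.main} then grow by a polynomial in $\omega$. With $\omega=\log\log(1/\mu)$, only a power of $\log\log(1/\mu)$ is lost as $\mu\to0$.
\end{remark}

\section{Fundamental Limits}

In terms of a queue budget $Q$ of order $1/\sqrt\mu$, the bound \eqref{eq.main} has the order of
\begin{equation}\label{eq.regimes}
\min\Big\{\frac1Q,\frac1{Q^2}+\nu^{2/3}\Big\}\asymp
\begin{cases}
Q^{-2},&\nu\leq Q^{-3}\\
\nu^{2/3},&Q^{-3}\leq\nu\leq Q^{-3/2}\\
Q^{-1},&\nu\geq Q^{-3/2}.
\end{cases}
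\end{equation}
This section shows that all three regimes are unavoidable, already on the link of Section~\ref{sec.link}.

That link satisfies Assumptions \ref{as.bound}--\ref{as.qg} with $M=\Lambda=1$ and $G=\zeta=\epsilon=1/2$. To check \eqref{eq.qg}, note that its left side equals $(\lambda-\rho_t)^2/2$ for $\lambda\leq1$. For $1<\lambda\leq\rho_t+1$, concavity makes it at least $(1-\rho_t)(\lambda-\rho_t)/2\geq(\lambda-\rho_t)^2/4$. The cost is also smooth, strongly convex and nondecreasing, as in \cite{chen2017}.

\begin{theorem}\label{thm.lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $Q\geq1$, $\nu\geq0$ and $T\geq C_0Q^6$. Consider any causal policy for the link \eqref{eq.link}, which may be randomized and may know $Q$, $\nu$ and $T$. If $\bar Q_T\leq Q$ on every sequence in $\cC(\nu)$, then on some sequence in $\cC(\nu)$
\begin{equation}
\Gap_T\geq c_0\min\Big\{\frac1Q,\ \frac1{Q^2}+\nu^{2/3}\Big\}.
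\end{equation}
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

The term $Q^{-2}$ is the square-root law of \cite{berry2002}, and a short proof for this link is included for completeness. The exponent $2/3$ is the one known from forecasting \cite{baby2019}. A forecasting bound alone does not suffice here, because a policy can offset its estimation errors by deferring work when demand is about to fall. The proof therefore uses a demand level that is nearly a martingale. The profit left from deferral is at most of order $Q\nu^{4/3}$, which reaches the estimation loss $\nu^{2/3}$ only at the last boundary in \eqref{eq.regimes}.

To state the consequence for delay, let $Q^*(\mu,\nu)$ be the infimum of those $Q\geq1$ for which some causal policy has $\sup_{\cC(\nu)}\bar Q_T\leq Q$ and $\sup_{\cC(\nu)}\Gap_T\leq\mu$ for all large $T$.

\begin{corollary}\label{cor}
There are absolute constants $0<c_1<c_2$ such that, for the link \eqref{eq.link} and all $\mu\in(0,1)$,
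\begin{equation}
Q^*(\mu,\nu)=
\begin{cases}
\Theta(1/\sqrt\mu),&\nu\leq c_1\mu^{3/2}\\
\Theta(1/\mu),&\nu\geq c_2\mu^{3/2}.
\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
For this link the constant in \eqref{eq.main} is $C=10^4$. Put $c_1=(2C)^{-3/2}$. The upper bounds follow from Theorems \ref{thm.queue} and \ref{thm.cost}, with control parameter $\mu/(2C)$ in the first case and $(\mu/C)^2$ in the second. By Theorem~\ref{thm.lower}, any achievable $Q$ has $c_0\min\{Q^{-1},Q^{-2}+\nu^{2/3}\}\leq\mu$. This always forces $Q\geq\sqrt{c_0/\mu}$. If $\nu\geq c_2\mu^{3/2}$ with $c_2=(2/c_0)^{3/2}$, it forces $Q\geq c_0/\mu$.
\end{proof}

A constant-factor increase in the drift rate thus squares the order of the required delay. Below the threshold, drift does not change the order of the tradeoff. Above it, plain SDG is already order-optimal in the worst case.

\section{Concluding Remarks}

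Under boundedness, Slater's condition and quadratic dual growth, this paper determined the minimax order of the tradeoff among cost, delay and drift. TA-SDG attains it with one gradient per slot and without knowing the drift. The square-root delay offered by learning persists up to drift rates of order $\mu^{3/2}$, and in the worst case no further. The numerical constants were not optimized, and no optimality is claimed for the dependence on $I$, $\zeta$ or $\epsilon$. The lower bound concerns unpredictable drift, so structured changes such as known periodic loads may admit better tradeoffs. Such changes, and other orders of dual growth, remain to be studied.

\appendix

Several proofs use a simple fact about the link \eqref{eq.link}. Its queue grows by at most one per slot, so for all integers $1\leq j\leq t$,
\begin{equation}\label{eq.last}
q_{t+1}\leq j+\frac1j\sum_{s=t-j+1}^{t}q_s.
\end{equation}

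\subsection{Proof of Proposition \ref{prop.la}}

Take an integer $j\geq\max\{1/\mu,1/\nu\}$ and put $L=64j$. Let $\rho_t$ alternate between $L$ low slots at $1/4$ and $L$ high slots at $1/2$. This sequence lies in $\cC(\nu)$. Suppose that $\bar Q_T\leq1/(128\mu)$ for all large $T$. Let $T\to\infty$ along multiples of $2L$, and let $x_{\rm lo}$ and $x_{\rm hi}$ be the averages of $\E x_t$ over the low and the high slots up to $T$.

The service in a high period is at least its arrivals minus the backlog at its end. Applying \eqref{eq.last} at the end of each of the $T/(2L)$ high periods gives
\[
x_{\rm hi}\geq\frac12-\frac jL-\frac{2\bar Q_T}{j}\geq\frac{30}{64}.
\]
LA-SDG allocates $x_t=\Pi(\hat\lambda_t+\mu q_t-\theta)$, and $|\hat\lambda_{t+1}-\hat\lambda_t|$ is at most its vanishing stepsize. Hence $x_{t+L}-x_t\leq\mu q_{t+L}+o(1)$. Averaging over the low slots $t$ yields
\[
x_{\rm lo}\geq x_{\rm hi}-2\mu\bar Q_T-o(1)\geq\frac{29}{64}-o(1).
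\]
By Jensen's inequality, the average cost is at least $\frac12(29/64)^2-o(1)$. The average of $\Psi_t^*$ is $5/64$, and $\frac12(29/64)^2-5/64>1/50$.

\subsection{Proof of Lemma \ref{lem.track}}

Write $S:=\sum_tw_t^2$ and $R:=\sum_t(p_t-v_t)^2$, with sums over the segment. On the segment, $m_t=\mu+N^{-1}\sum_{s=t_0}^{t-1}w_s^2$ is nondecreasing.

\textbf{Slots with small gain:} Fix $\bar m\geq\mu$. The slots with $m_t<\bar m$ form an initial part of the segment. If this part is nonempty and ends at $t'$, then $N\mu\geq1$ gives
\begin{equation}\label{eq.small}
\sum_{t:\,m_t<\bar m}w_t^2=N(m_{t'}-\mu)+w_{t'}^2\leq N\bar m.
\end{equation}
Since $w_t=0$ in SDG mode, the choice $\bar m=\sqrt\mu$ shows that
\begin{equation}\label{eq.cap}
S\leq N\sqrt\mu.
\end{equation}

\textbf{One tracking step:} In tracking mode we claim that
\begin{equation}\label{eq.step}
w_t^2\leq8(p_t-v_t)^2+\frac{|\hat\lambda_t-v_t|-|\hat\lambda_{t+1}-v_t|}{\eta_t}.
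\end{equation}
The fraction is always at least $-w_t^2$, so \eqref{eq.step} holds if $|p_t-v_t|\geq|w_t|/2$. Otherwise, $v_t-\hat\lambda_t=w_t+(v_t-p_t)$ has the sign of $w_t$, and its modulus exceeds $|w_t|/2\geq\eta_tw_t^2$. The update \eqref{eq.learn1} then moves toward $v_t$ without passing it, so the fraction equals $w_t^2$. This proves the claim.

\textbf{Slots with large gain:} Now take $\bar m=\mu+(V/N)^{2/3}$. The tracking slots with $m_t\geq\bar m$, if there are any, form an interval $\{\tau,\ldots,\tau'\}$. On it, $1/\eta_t$ is nonincreasing and at most $H:=\pi/(\delta^2\sqrt{\bar m})$. Put $e_t:=|\hat\lambda_t-v_t|\leq1$ on this interval, and $e_{\tau'+1}:=|\hat\lambda_{\tau'+1}-v_{\tau'}|$. For $\tau\leq t<\tau'$, we have $|\hat\lambda_{t+1}-v_t|\geq e_{t+1}-|v_{t+1}-v_t|$. Summation by parts gives
\[
\sum_{t=\tau}^{\tau'}\frac{e_t-e_{t+1}}{\eta_t}\leq\frac{e_\tau}{\eta_\tau}+\sum_{t=\tau+1}^{\tau'}e_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\leq H.
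\]
Summing \eqref{eq.step} over the interval and adding \eqref{eq.small} therefore yields
\[
S\leq8R+N\bar m+H(1+V).
\]
Finally, $1+V\leq N(\mu^{3/2}+V/N)\leq N\bar m^{3/2}$. Hence
\[
S\leq8R+(1+\pi\delta^{-2})N\bar m\leq8R+4\delta^{-2}N\bar m.
\]
Together with \eqref{eq.cap}, this proves the lemma.

\subsection{Proof of Lemma \ref{lem.path}}

For $q\geq0$, define
\[
\Phi(q;\lambda,m):=\int_0^qP(r;\lambda,m)\,dr,\quad U(q):=\frac{([q-B]^+)^2}{2B}.
\]
In tracking mode, let $F_t(q):=\Phi(q;\hat\lambda_t,m_t)+U(q)$. In SDG mode, let
\[
F_t(q):=\int_0^q\min\{r/B,1\}\,dr+U(q)=\frac{q^2}{2B}.
\]
In both modes $F_t\geq0$, $F_t(0)=0$ and $F_t'(q_t)=\gamma_t$.

\textbf{Change of the queue:} We show that in every slot
\begin{multline}\label{eq.move}
F_t(q_{t+1})-F_t(q_t)\\
\leq\gamma_tg_t+\delta\big[w_t^2+m_t+\mu+(p_t-v_t)^2\big].
\end{multline}
Note that $1/(2B)\leq\delta\sqrt\mu$. In SDG mode, $q_{t+1}^2\leq(q_t+g_t)^2$ bounds the left side by $\gamma_tg_t+1/(2B)$. Since $m_t\geq\sqrt\mu$ in that mode, \eqref{eq.move} follows.

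In tracking mode, expand $F_t$ around $q_t$, using $|q_{t+1}-q_t|\leq1$. The projection in \eqref{eq.queue} can act only if $q_t<1$, and then $\gamma_t=0$. Hence the linear term $\gamma_t(q_{t+1}-q_t)$ always equals $\gamma_tg_t$.

For the remainder of $\Phi$, put $W(q):=P(q;\hat\lambda_t,m_t)-\hat\lambda_t$. This function is continuous and piecewise continuously differentiable, with $|W|\leq1$ and $W(q_t)=w_t$. Where $0<P<1$, differentiating \eqref{eq.curve} gives $W'=\delta(W^2+m_t)$. Elsewhere $W'=0$, apart from two break points. Thus $\log(W^2+m_t)$ is $2\delta$-Lipschitz, and for almost all $q$ with $|q-q_t|\leq1$,
\[
W'(q)\leq\delta e^{2\delta}(w_t^2+m_t)\leq2\delta(w_t^2+m_t).
\]
The remainder of $\Phi$ is therefore at most $\delta(w_t^2+m_t)$.

The remainder of $U$ vanishes if $q_t\leq B-1$. Otherwise $q_t>1+b(\mu)\geq1+b(m_t)$, so $p_t=1$. The remainder is then at most
\[
\frac1{2B}\leq\delta\sqrt\mu\leq\delta\Big(\mu+\frac14\Big)\leq\delta\big[\mu+(p_t-v_t)^2\big].
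\]
This establishes \eqref{eq.move}.

\textbf{Change of the curve:} The inverse of $z\mapsto-\sqrt m\cot(\delta\sqrt m\,z)$ on $(0,b(m))$ is
\[
z_m(u):=\frac1\delta\int_{-\infty}^u\frac{dy}{y^2+m}.
\]
For $y\in(0,1)$, we have $P(r;\lambda,m)>y$ exactly when $r>1+z_m(y-\lambda)$. By Fubini's theorem,
\[
\Phi(q;\lambda,m)=\int_0^1\big[q-1-z_m(y-\lambda)\big]^+dy.
\]
Since $z_m$ increases from $0$ to $b(m)$,
\[
\int_{\mathbb{R}}|z_m(y-\lambda')-z_m(y-\lambda)|\,dy=b(m)\,|\lambda'-\lambda|.
\]
For $m'\geq m$, comparing the integrands gives $0\leq z_m-z_{m'}\leq b(m)-b(m')$. Consequently, if $t$ and $t+1$ are tracking slots of one frame, then for all $q$
\begin{align*}
F_{t+1}(q)-F_t(q)&\leq b(m_t)\eta_tw_t^2+b(m_t)-b(m_{t+1})\\
&=\delta w_t^2+b(m_t)-b(m_{t+1}).
\end{align*}
Within a frame, the differences of $b$ telescope to at most $b(\mu)\leq B$. Between two SDG slots, $F_t$ does not change. Each frame has at most two other transitions: the switch to SDG mode, and the passage to the next frame. Each changes $F_t(q)$ by at most $B$, because all base price curves take values in $[0,1]$ and equal one on $[B,\infty)$.

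\textbf{Summation:} Split $\{1,\ldots,T\}$ into $J=\lceil T/N\rceil$ frames, the last of which may be incomplete. Let $S_j,R_j,V_j$ be the quantities $S,R,V$ of Appendix B for frame $j$. The changes of the curve contribute at most $\delta S_j+3B$ in that frame, and its gains sum to at most $N\mu+S_j$. Since $F_{T+1}(q_{T+1})\geq0=F_1(q_1)$, adding these contributions to \eqref{eq.move} yields
\[
-\sum_{t=1}^T\gamma_tg_t\leq\sum_{j=1}^J\big[3\delta S_j+\delta R_j+2\delta N\mu+3B\big].
\]
Now $B\leq4/(\delta\sqrt\mu)\leq4N\mu/\delta$ and $\mu\leq f_\mu$. By Lemma~\ref{lem.track}, the $j$th bracket is at most
\[
25\delta R_j+\frac{25N}{\delta}f_\mu\Big(\frac{V_j}{N}\Big).
\]
We have $\sum_jV_j\leq V$ and $T\leq JN\leq2T$. Concavity and monotonicity of $f_\mu$ then give
\[
N\sum_{j=1}^Jf_\mu\Big(\frac{V_j}N\Big)\leq JNf_\mu\Big(\frac V{JN}\Big)\leq2Tf_\mu\Big(\frac VT\Big)
\]
and \eqref{eq.path} follows.

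\subsection{Proof of Theorem \ref{thm.queue}}

The vectors $\bq_t$ and $\bgam_t$ are determined by $\bs_1,\ldots,\bs_{t-1}$. Comparing the minimizer in \eqref{eq.alloc} with $\bm{\chi}_t(\bs_t)$ gives
\[
\E_t[\bgam_t^\top\bg_t]\leq2G-\zeta\|\bgam_t\|_1.
\]
By \eqref{eq.facts}, $\bq_t^\top\bg_t\leq B(\bgam_t^\top\bg_t+I)$ and $\|\bgam_t\|_1\geq\|\bq_t\|_1/B-I$. Since $\zeta\leq1$, it follows that
\[
\E_t[\bq_t^\top\bg_t]\leq B(2G+2I)-\zeta\|\bq_t\|_1.
\]
Squaring \eqref{eq.queue} and using $\|\bg_t\|^2\leq I$, we obtain
\begin{equation}\label{eq.qdrift}
\E_t\|\bq_{t+1}\|^2\leq\|\bq_t\|^2+2\zeta\big(K-\|\bq_t\|_1\big).
\end{equation}
Taking expectations and summing from $\bq_1=\mathbf{0}$ proves \eqref{eq.mean}.

The tail bound follows the exponential drift argument of \cite{hajek1982}. Put $Z_t:=\|\bq_{t+1}\|-\|\bq_t\|$, so that $|Z_t|\leq\sqrt I$, and let $r:=\zeta/(4I)$. If $\|\bq_t\|\geq2K$, the right side of \eqref{eq.qdrift} is at most $(\|\bq_t\|-\zeta/2)^2$. Jensen's inequality then gives $\E_tZ_t\leq-\zeta/2$. As $e^z\leq1+z+z^2$ for $|z|\leq1$, in this case
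\[
\E_te^{rZ_t}\leq1-r\zeta/2+r^2I=1-r\zeta/4.
\]
If $\|\bq_t\|<2K$, then $r\|\bq_{t+1}\|\leq2rK+1/4$. Combining the two cases,
\[
\E e^{r\|\bq_{t+1}\|}\leq(1-r\zeta/4)\,\E e^{r\|\bq_t\|}+e^{2rK+1/4}.
\]
By induction, $\E e^{r\|\bq_t\|}\leq16I\zeta^{-2}e^{2rK+1/4}$. Markov's inequality and $16e^{1/4}<21$ give \eqref{eq.tail}.

\subsection{Proof of Theorem \ref{thm.cost}}

We first show that
\begin{equation}\label{eq.clip}
\bar{\cD}_t(\bgam_t)\leq\bar{\cD}_t(\bl_t^*)-\frac\epsilon2\|\bp_t-\bl_t^*\|^2.
\end{equation}
By \eqref{eq.facts}, $\bp_t$ is the projection of $\bgam_t$ onto $[0,1]^I$. Thus $\|\bp_t-\bl_t^*\|\leq\min\{\|\bgam_t-\bl_t^*\|,\sqrt I\}$. If $\|\bgam_t-\bl_t^*\|\leq\sqrt I$, then \eqref{eq.clip} follows from \eqref{eq.qg}. Otherwise, apply \eqref{eq.qg} at the point of the segment from $\bl_t^*$ to $\bgam_t$ that lies at distance $\sqrt I$ from $\bl_t^*$. The concave function $\bar{\cD}_t$ is nonincreasing along this segment, so \eqref{eq.clip} holds again.

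All terms below are integrable, because $\|\bq_t\|_\infty\leq t$. Since $\bgam_t$ is determined by the past, $\E_t[\cD_t(\bgam_t)]=\bar{\cD}_t(\bgam_t)$. From \eqref{eq.split} and \eqref{eq.clip},
\begin{multline}\label{eq.cost1}
\sum_{t=1}^T\E\big[\Psi_t(\bx_t)-\bar{\cD}_t(\bl_t^*)\big]\\
\leq-\frac\epsilon2\sum_{t=1}^T\E\|\bp_t-\bl_t^*\|^2-\sum_{t=1}^T\E[\bgam_t^\top\bg_t].
\end{multline}
The integer $T$ is at least $N$, so Lemma~\ref{lem.path} applies at every node and on every sample path. Take expectations in \eqref{eq.path}, and use Jensen's inequality for $f_\mu$ together with $\delta=\epsilon/100$. This gives
\begin{multline}\label{eq.cost2}
-\sum_{t=1}^T\E[\bgam_t^\top\bg_t]\leq\frac\epsilon4\sum_{t=1}^T\E\|\bp_t-\bv_t\|^2\\
+\frac{5000\,T}{\epsilon}\sum_{i=1}^If_\mu\Big(\frac{V^i}T\Big).
\end{multline}
Insert \eqref{eq.cost2} into \eqref{eq.cost1} and use
\[
\|\bp_t-\bv_t\|^2\leq2\|\bp_t-\bl_t^*\|^2+2\|\bv_t-\bl_t^*\|^2.
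\]
The terms containing $\bp_t$ cancel. Weak duality, $\bar{\cD}_t(\bl_t^*)\leq\Psi_t^*$, now gives \eqref{eq.oracle}. For $\bv_t=\bl_t^*$ we have $V^i/T\leq\nu_T$, which gives \eqref{eq.main}.

\subsection{Proof of Theorem \ref{thm.lower}}

\textbf{A basic inequality:} Fix a sequence in $\cC(\nu)$. We have
\[
\tfrac12x_t^2-\tfrac12\rho_t^2=\tfrac12(x_t-\rho_t)^2+\rho_t(x_t-\rho_t).
\]
Also, $x_t\geq c_t+q_t-q_{t+1}$ and $\E c_t=\rho_t$. The last term thus has expectation at least $\rho_t\E[q_t-q_{t+1}]$. Summing by parts leaves the boundary term $-\rho_T\E q_{T+1}$. By \eqref{eq.last} with $j=\lceil\sqrt T\rceil$, we have $\E q_{T+1}\leq3Q\sqrt T$. Therefore
\begin{multline}\label{eq.basic}
\Gap_T\geq\frac1{2T}\sum_{t=1}^T\E(x_t-\rho_t)^2\\
+\frac1T\sum_{t=2}^T\E[(\rho_t-\rho_{t-1})q_t]-\frac{2Q}{\sqrt T}.
\end{multline}

\textbf{Constant demand:} Take $\rho_t=1/2$ for all $t$. Replacing $x_t$ by $\min\{x_t,q_t+c_t\}$ leaves the queues unchanged and does not raise the cost. We may thus assume that $q_{t+1}-q_t=n_t-d_t$, where $n_t:=c_t-1/2$ and $d_t:=x_t-1/2$. Here $|n_t-d_t|\leq1$ and $(n_t-d_t)^2\geq1/4-|d_t|$. Moreover, $n_t$ has mean zero and is independent of $q_t$.

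Let $h_t:=e^{-q_t/Q}\leq1$. The inequality $e^{-z}\geq1-z+z^2/3$ for $|z|\leq1$ gives
\[
\E[h_{t+1}-h_t]\geq\frac{\E h_t}{12Q^2}-\frac4{3Q}\E|d_t|.
\]
The left sides sum to at most zero, because $h_1=1$. By Jensen's inequality, $T^{-1}\sum_t\E h_t\geq e^{-\bar Q_T/Q}\geq1/e$. Hence $T^{-1}\sum_t\E|d_t|\geq1/(16eQ)$. The Cauchy--Schwarz inequality and \eqref{eq.basic} yield
\begin{equation}\label{eq.lb1}
\Gap_T\geq2^{-12}Q^{-2}-2Q/\sqrt T.
\end{equation}

\textbf{Drifting demand:} Suppose that $\nu>0$, and set
\[
\ell:=\big\lceil\max\{\nu^{-2/3},2^{13}Q\}\big\rceil,\quad
\Delta:=\frac1{8\sqrt\ell},\quad\alpha:=\frac{16}{\ell^2}.
\]
Draw independent uniform signs $\xi_t$, independently of the policy's seed. Put $\rho_t:=3/8+y_t$, where $y_0=0$ and
\begin{multline*}
y_t=(1-\alpha)y_{t-1}\\
+\Delta\xi_t\,\mathds{1}\{t\equiv1\ (\mathrm{mod}\ \ell),\ |y_{t-1}|\leq1/16\}.
\end{multline*}
Since $\Delta\leq1/16$, we always have $|y_t|\leq1/8$. For every horizon $T'$,
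\[
\sum_{t<T'}|y_{t+1}-y_t|\leq T'\Big(\frac\alpha8+\frac\Delta\ell\Big)\leq T'\ell^{-3/2}\leq\nu T'.
\]
Every realization therefore lies in $\cC(\nu)$. We average \eqref{eq.basic} over the signs, and bound its two sums in turn.

\emph{Profit from deferral.} The sign $\xi_t$ is independent of $(y_{t-1},q_t)$. Hence $\E[(\rho_t-\rho_{t-1})q_t]=-\alpha\E[y_{t-1}q_t]\geq-(\alpha/8)\E q_t$, and
\begin{equation}\label{eq.defer}
\frac1T\sum_{t=2}^T\E[(\rho_t-\rho_{t-1})q_t]\geq-\frac{2Q}{\ell^2}\geq-\frac{2^{-12}}{\ell}.
\end{equation}

\emph{Loss from estimation.} Each block of $\ell$ slots contains at most one jump, and that jump is conditionally centered. Thus $\E y_{(k+1)\ell}^2\leq e^{-\alpha\ell}\E y_{k\ell}^2+\Delta^2$. As $\alpha\ell\leq1/2$,
\[
\E y_{k\ell}^2\leq\frac{\Delta^2}{1-e^{-\alpha\ell}}\leq\frac{2\Delta^2}{\alpha\ell}=\frac1{512}.
\]
By Markov's inequality, $|y_{k\ell}|\leq1/16$ with probability at least $1/2$.

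Fix a slot $t$ with $k\ell<t\leq(k+1)\ell$. Condition on the seed and on all signs and arrivals through slot $k\ell$, and suppose that $|y_{k\ell}|\leq1/16$. We use the two-point method; see \cite[Ch.~2]{tsybakov2009}. The two values of $\xi_{k\ell+1}$ are equally likely. They give means $\rho_s^\pm$ in this block with
\[
\rho_s^+-\rho_s^-=2\Delta(1-\alpha)^{s-k\ell-1}\in[\Delta,2\Delta].
\]
The decision $x_t$ is now a function of at most $\ell$ independent Bernoulli arrivals. For means $a,a'\in[1/4,1/2]$, the Kullback--Leibler divergence is at most $(a-a')^2/(a'(1-a'))\leq16(a-a')^2/3$. The divergence between the two laws of these arrivals is thus at most $64\ell\Delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$, so the pointwise minimum of the two laws has mass at least $1/2$. For every $x$,
\[
\tfrac12\big[(x-\rho_t^+)^2+(x-\rho_t^-)^2\big]\geq\Delta^2/4.
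\]
The conditional mean of $(x_t-\rho_t)^2$ is therefore at least $\Delta^2/8$. Removing the conditioning gives
\begin{equation}\label{eq.est}
\E(x_t-\rho_t)^2\geq\Delta^2/16=2^{-10}/\ell.
\end{equation}

By \eqref{eq.basic}, \eqref{eq.defer} and \eqref{eq.est}, the average of $\Gap_T$ over the signs is at least $2^{-12}/\ell-2Q/\sqrt T$. Since $\ell\leq2^{14}\max\{\nu^{-2/3},Q\}$, some deterministic sequence in $\cC(\nu)$ has
\begin{equation}\label{eq.lb2}
\Gap_T\geq2^{-26}\min\{\nu^{2/3},Q^{-1}\}-2Q/\sqrt T.
\end{equation}

\textbf{Conclusion:} Let $\Gamma:=\min\{Q^{-1},Q^{-2}+\nu^{2/3}\}$, and note that $\Gamma\geq Q^{-2}$. Take the better of \eqref{eq.lb1} and \eqref{eq.lb2}, or \eqref{eq.lb1} alone if $\nu=0$. This gives a sequence with $\Gap_T\geq2^{-27}\Gamma-2Q/\sqrt T$. If $T\geq2^{58}Q^6$, the last term is at most $2^{-28}\Gamma$. The theorem follows with $c_0=2^{-28}$ and $C_0=2^{58}$.

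\end{document}
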